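# Nearly quadratic lower bounds for sketching positive definite matrices, with application to the nuclear norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many bits must be stored about an $n\times n$ positive definite matrix so that its distance to an arbitrary later query can be estimated. For the Riemannian metric and for the log-det metric, the answer is essentially all of them. For every fixed approximation factor, a randomized sketch that works for all pairs, linear or not, needs $n^2/\operatorname{polylog} n$ bits. This holds even when condition numbers are bounded by a sufficiently large fixed power of $\log n$. If the bound $\kappa$ on condition numbers exceeds a fixed power of $n$, the optimal size is $\Theta(n^2\log\kappa)$, the cost of writing the matrix down. The main step shows that a short message cannot tell Gaussian noise from a suitable random matrix of nearly low rank. As an application, approximating the nuclear norm within a factor $\alpha\le\sqrt n/\log^3n$ in one pass over a stream of entry updates needs $\Omega(n^2/(\alpha^4\log^9n))$ bits. This matches the known upper bound up to logarithmic factors.

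## 1 Introduction

Covariance and kernel matrices are often compared by distances that are invariant under a change of basis. Such distances are costly to evaluate, and the cost dominates when a query is matched against a large collection. The log-det divergence was proposed for this retrieval problem [2], and Sra [1] proved that its square root is a metric. It avoids eigenvalue computations, but it still reads both matrices in full.

Euclidean data permit a far larger saving, since a vector can be replaced by a few random projections [5]. The same is then true of the log-Euclidean distance $\|\log A-\log B\|_{\rm F}$. We therefore ask: *can a positive definite matrix be replaced by a short code from which its invariant distances can still be estimated?*

We show that for constant approximation factors and worst-case inputs it cannot. We place no restriction on how the code is computed or decoded.

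**Notation.** Let $\mathbb M_m$ be the space of real $m\times m$ matrices, with $\langle X,Y\rangle=\operatorname{tr}X^TY$. We write $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for singular values, and $\|X\|$, $\|X\|_{\rm F}$, $\|X\|_*$ for the operator, Frobenius and nuclear norms. Let $\mathbb P_n(\kappa)$ be the set of symmetric $n\times n$ matrices with $\kappa^{-1/2}I\le A\le\kappa^{1/2}I$. A *standard Gaussian* vector or matrix has independent $N(0,1)$ entries. Total variation distance is denoted by TV. The letters $K,K_0,K_1$ denote large absolute constants, and all implied constants are absolute.

**Background.** The two metrics are

$$\delta_R(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_{\rm F},\qquad \delta_{\ell d}(A,B)=\Big(\log\det\tfrac{A+B}2-\tfrac12\log\det AB\Big)^{1/2}.$$

A *$c$-bit sketch with factor $\alpha\ge 1$* for a distance $\delta$ is a protocol between two players who share a random seed. Alice sees $A$ and sends one of at most $2^c$ messages. Bob sees the message and all of $B$, and outputs a number $\hat\delta$. All maps are Borel, and for every fixed pair $A,B$ we require

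$$\Pr\big[\delta(A,B)\le\hat\delta\le\alpha\,\delta(A,B)+1\big]\ge 2/3. \tag{1}$$

This model includes hashing, quantized random features and quantized linear projections. The additive $1$ makes finite precision sufficient.

Sra showed that $\delta_{\ell d}$ does not embed isometrically into Hilbert space, and determined the $\beta$ for which $\det(A+B)^{-\beta}$ is a positive definite kernel [1, Thm. 11]. Related obstructions appear in [6, 7]. Such results concern exact representations and do not bound the size of an approximate code.

The closest quantitative work concerns functions of singular values.

- Li, Nguyen and Woodruff [8] proved lower bounds for linear sketches of the rank and the nuclear norm.
- For general sketches of the nuclear norm, the bounds known to us are roughly $\sqrt n$ bits for a constant factor [9], and $n^{1-g(\varepsilon)}$ bits for the factor $1+\varepsilon$, where $g(\varepsilon)\to0$ as $\varepsilon\to0$ [10]. The upper bound for the factor $\alpha$ is $n^2\alpha^{-4}\operatorname{polylog}n$ [11].
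- For the rank, there is a lower bound of $n^{2-O(\varepsilon)}$ at the factor $1+\varepsilon$ [12], and tight bounds are known over finite fields [13]. The rank is discontinuous, so these results do not directly apply to distances.

Our proofs borrow three tools: hypercontractivity as a bound on what a message reveals [14], moment matching [15, 8], and the Fourier method for random projections [16]. The new steps are Lemmas 5, 6 and 9 and the construction in Theorem 8. Lemma 6 is built on the Gaussian integral behind Sra's kernel theorem.

## 2 The cost of sketching $\delta_{\ell d}$ and $\delta_R$

Throughout, $\delta$ is either of the two metrics. We prove the following.

**Theorem 1.** *Let $n\ge K$, and suppose that $\delta$ has a $c$-bit sketch with factor $\alpha$ on $\mathbb P_n(\kappa)$.*

*(i) If $\alpha\le\sqrt n/\log^4n$ and $\kappa\ge(\alpha\log n)^K$, then $c\ge n^2/(K\alpha^4\log^{11}n)$.*

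*(ii) If $\alpha\le\sqrt n/K$ and $\kappa\ge n^K$, then $c\ge n^2\log\kappa/(K\alpha^4)$.*

We begin by finding a translation-invariant problem inside the cone. Put

$$\psi(\sigma)=\log(1+\sigma^2/4)\ \text{ if }\delta=\delta_{\ell d},\qquad \psi(\sigma)=8\operatorname{arcsinh}^2(\sigma/2)\ \text{ if }\delta=\delta_R,$$

and let $\Psi(E)=\sum_i\psi(\sigma_i(E))$. For $M\in\mathbb M_m$ define

$$\Gamma(M)=\begin{pmatrix}I&0\\M&I\end{pmatrix},\qquad \mathcal A(M)=\Gamma(M)\Gamma(M)^T.$$

In the proof of Theorem 1 we take $m=\lfloor n/2\rfloor$, and append a diagonal entry $1$ to $\mathcal A(M)$ if $n$ is odd.

**Proposition 2.**

*(i) $\delta(A,B)^2=\frac12\Psi(A^{-1/2}B^{1/2}-A^{1/2}B^{-1/2})$.*

*(ii) $\delta(\mathcal A(M),\mathcal A(M+E))^2=\Psi(E)$, and $\mathcal A(M)\in\mathbb P_n((1+\|M\|)^4)$.*

*(iii) $|\Psi(E)^{1/2}-\Psi(E')^{1/2}|\le\sqrt2\,\|E-E'\|_{\rm F}$.*

*(iv) The function $x\mapsto\psi(\sqrt x)$ is increasing and concave.*

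*Proof.* Let $\tau_i$ be the singular values of $A^{-1/2}B^{1/2}$. The matrix in (i) has singular values $|\tau_i-\tau_i^{-1}|$, while $\delta_R^2=4\sum\log^2\tau_i$ and $\delta_{\ell d}^2=\sum\log\frac{\tau_i+\tau_i^{-1}}2$. This gives (i).

Since $\Gamma(M+E)=\Gamma(M)\Gamma(E)$, congruence invariance reduces the identity in (ii) to $M=0$. A singular value decomposition of $E$ splits $\mathcal A(E)$ into $2\times2$ blocks with determinant $1$ and trace $2+\sigma_i(E)^2$, and the identity follows. Also $\|\Gamma(M)^{\pm1}\|\le1+\|M\|$.

Differentiation gives (iv) and shows that $\sqrt\psi$ is $\sqrt2$-Lipschitz. Then (iii) follows from Mirsky's inequality $\sum(\sigma_i(E)-\sigma_i(E'))^2\le\|E-E'\|_{\rm F}^2$ [3]. $\square$

**Definition 3.** A *$c$-bit test* is a protocol as above in which both inputs lie in a torus $\mathbb M_m/\Lambda\mathbb Z^{m\times m}$ and Bob accepts or rejects. Its *profile* $h(E)$ is the probability of acceptance on $(X,X+E)$, where $X$ is uniform on the torus. For $v>0$ put $h_v(E)=\mathbb E\,h(E+\sqrt v\,G)$, with $G$ standard Gaussian.

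We will apply Fourier multipliers to $h_v$. For a function $F$ on $\mathbb M_m$ of polynomial growth, write

$$F(D)h_v=\sum_\Theta F(\Theta)\,\hat h_v(\Theta)\,e^{i\langle\Theta,\cdot\rangle}.$$

The series converges absolutely, because $\hat h_v$ has Gaussian decay. Say that $F$ has *order $j$ and weight at most $\omega$* if, over some measure space,

$$F(\Theta)=\int\langle\Theta^{\otimes j},T_\xi\Theta^{\otimes j}\rangle\,e^{i\langle\Theta,E_\xi\rangle}\,d\xi,\qquad\int\|T_\xi\|\,d\xi\le\omega. \tag{2}$$

Here $E_\xi\in\mathbb M_m$, and $T_\xi$ is a linear operator on the Euclidean space $\mathbb M_m^{\otimes j}$. Under products, orders add and weights multiply. Under sums and integrals at a fixed order, weights add.

We recall the dual form of Gaussian hypercontractivity.

**Theorem 4** (Nelson; see [17, Ch. 5]). *Let $\Pi_k$ be the orthogonal projection onto the $k$th Hermite chaos of a Gaussian measure. For $q\ge2$ and bounded $a$, we have $\|\Pi_ka\|_2\le(q-1)^{k/2}\|a\|_{q/(q-1)}$.*

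A multiplier of order $k$ takes $2k$ derivatives. The next lemma gives half of them to each player, so that only $k$ of them are charged to the message.

**Lemma 5.** *Let $h$ be the profile of a $c$-bit test, let $k\ge1$, and put $\beta=4\sqrt{k(c+k)}$. If $F$ has order $k$ and weight at most $\omega$, then $\|F(D)h_v\|_\infty\le\omega(\beta/v)^k$.*

*Proof.* By averaging we may fix the seed, and by rescaling we may take $v=2$. Let $a_\mu$ be the indicator that Alice sends $\mu$, and let $b_\mu$ be the indicator that Bob accepts on receiving $\mu$. Let $\tilde a_\mu,\tilde b_\mu$ be their convolutions with the standard Gaussian measure. Then

$$h_2(E)=\sum_\mu\int\tilde a_\mu(Z)\,\tilde b_\mu(Z+E)\,dZ,$$

where $dZ$ is the uniform probability measure on the torus. The exponentials in (2) act as translations, so it suffices to treat $F(\Theta)=\langle\Theta^{\otimes k},T\Theta^{\otimes k}\rangle$. Comparing Fourier coefficients gives

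$$F(D)h_2(E)=\sum_\mu\int\big\langle\nabla^k\tilde a_\mu(Z),\,T\,\nabla^k\tilde b_\mu(Z+E)\big\rangle\,dZ. \tag{3}$$

For any bounded $a$, the Hermite expansion gives $|\nabla^k\tilde a(Z)|=\sqrt{k!}\,\|\Pi_ka(Z+\cdot)\|_2$. Hence $|\nabla^k\tilde b_\mu|\le k^{k/2}$.

Next take $q=2+c/k$. Since $\sum_\mu\tilde a_\mu=1$, Theorem 4 and Hölder's inequality give, at every point,

$$\sum_\mu|\nabla^k\tilde a_\mu|\le k^{k/2}(q-1)^{k/2}\sum_\mu\tilde a_\mu^{1-1/q}\le(c+k)^{k/2}\,2^{c/q}\le 2^k(c+k)^{k/2}.$$

Thus (3) is at most $\|T\|(\beta/2)^k$ in absolute value. $\square$

A *spike of strength $s$* is a random matrix $\sqrt s\,xy^T$, where $x,y\in\mathbb R^m$ are independent standard Gaussian vectors. Let $U_sf(E)=\mathbb Ef(E+\sqrt s\,xy^T)$. We show that the effect of a spike on a test is nearly polynomial in its strength.

**Lemma 6.** *In the setting of Lemma 5, for every $E$ there is a polynomial $p$ of degree less than $k$ such that*

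$$|U_sh_v(E)-p(s)|\le m(\beta s/v)^k\qquad\text{for all }s\ge0.$$

*If $k\ge2$, then $p(0)=h_v(E)$ and $p'(0)=\frac12\Delta h_v(E)$.*

*Proof.* Put $Q=\Theta^T\Theta$. The multiplier of $U_s$ is

$$u_s=\mathbb E\,e^{i\sqrt s\langle\Theta,xy^T\rangle}=\mathbb E\,e^{-s\,y^TQy/2}=\det(I+sQ)^{-1/2}.$$

With the convention $b_{j+1}=b_1$, we have

$$\operatorname{tr}Q^j=\sum_{a,b}\ \prod_{l=1}^j\Theta_{a_lb_l}\ \prod_{l=1}^j\Theta_{a_lb_{l+1}}=\langle\Theta^{\otimes j},T\Theta^{\otimes j}\rangle,$$

where $T$ cyclically permutes the column indices. So $\operatorname{tr}Q^j$ has order $j$ and weight at most $1$. Composing $T$ with the map $yy^T$ on one column index represents $y^TQ^jy$ by an operator of norm $|y|^2$. Therefore

$$r_j(s):=\mathbb E\big[y^TQ^jy\;e^{i\sqrt s\langle\Theta,xy^T\rangle}\big]=u_s\operatorname{tr}\big(Q^j(I+sQ)^{-1}\big)$$

has order $j$ and weight at most $\mathbb E|y|^2=m$. The explicit formulas show that $\partial_su_s=-r_1(s)/2$ and $r_j(s)=u_s\operatorname{tr}Q^j-s\,r_{j+1}(s)$. Consequently, for every $j\ge1$,

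$$u_s=1-\frac12\int_0^s\Big[\sum_{l=1}^{j-1}(-t)^{l-1}u_t\operatorname{tr}Q^l+(-t)^{j-1}r_j(t)\Big]dt. \tag{4}$$

We claim that $u_s=p_j(s)+e_j(s)$, where $p_j$ is a polynomial in $s$ and $\Theta$ of degree less than $j$ in $s$, and $e_j(s)$ has order $j$ and weight at most $ms^j$.

For $j=1$ this follows directly from (4). For larger $j$, substitute $u_t=p_{j-l}(t)+e_{j-l}(t)$ in the $l$th term of (4). The polynomial terms integrate to a polynomial of degree less than $j$. There remain $j$ terms in the bracket, each of order $j$ and weight at most $mt^{j-1}$. They contribute weight at most $ms^j/2$, which proves the claim.

Now apply Lemma 5 to $e_k(s)$. The last assertion holds because $u_s=1-\frac s2\|\Theta\|_{\rm F}^2+O(s^2)$. $\square$

We also need an elementary interpolation formula.

**Lemma 7.** *Let $w_i=2(k!)^2/\big(i^2(k-i)!(k+i)!\big)$ for $1\le i\le k$. Then $0<w_i\le2/i^2$, so $\sum w_i<4$. For every polynomial $p$ of degree at most $k$ and every $\eta>0$,*

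$$p'(0)=\sum_{i=1}^k(-1)^{i-1}\frac{w_i}\eta\big(p(i^2\eta)-p(0)\big).$$

*Proof.* Interpolate $(p(s)-p(0))/s$ at the points $i^2\eta$ and evaluate at $0$. The Lagrange coefficients are $\prod_{j\ne i}j^2/(j^2-i^2)=(-1)^{i-1}i^2w_i$. The bound on $w_i$ follows from $(k-i)!(k+i)!\ge(k!)^2$. $\square$

Lemmas 6 and 7 express the Laplacian, as seen by a test, through spikes. We use this to exchange half of the Gaussian noise for a few spikes, and then repeat the exchange until almost no noise is left.

Recall [18, Thm. II.13] that for an $a\times b$ standard Gaussian matrix with $a\ge b$,

$$\Pr[\sigma_1>\sqrt a+\sqrt b+t]\le e^{-t^2/2},\qquad\Pr[\sigma_b<\sqrt a-\sqrt b-t]\le e^{-t^2/2}. \tag{5}$$

**Theorem 8.** *Let $m\ge K_0$ and $K_0\log^4m\le R\le m/4$. There are random matrices $E_0,E_1\in\mathbb M_m$ with the following properties.*

*(a) Every entry of $E_0$ and of $E_1$ has second moment at most $K_0\log m/m$.*

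*(b) With probability at least $0.97$, all of the following hold:*

- *$E_0$ is within Frobenius distance $1/m$ of a matrix of rank at most $R$ and Frobenius norm at most $K_0\sqrt{m\log m}$;*
- *$E_1$ has at least $m/4$ singular values that are at least $1/4$;*
- *$\|E_0\|$ and $\|E_1\|$ are at most $K_0\sqrt{m/R}\,\log^2m$.*

*(c) If $c\le R^2/(K_0\log^7m)$, the profile of every $c$-bit test satisfies $|\mathbb Eh(E_0)-\mathbb Eh(E_1)|\le1/m$.*

*Proof.* Put $k=\lceil4\log_2m\rceil$ and $\rho=R/(400k)$. For each $v\in\{2^{-1},\dots,2^{-k}\}$ and each $1\le i\le k$, draw a Poisson number, with mean $\rho w_i$, of spikes of strength $i^2v/\rho$. All draws are independent. Let $J_v^{\rm odd}$ and $J_v^{\rm even}$ be the sums of the spikes at level $v$ with odd and even $i$. Let $J^{\rm odd}$ and $J^{\rm even}$ be their sums over $v$. With $G$ an independent standard Gaussian matrix, set

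$$E_0=\frac{2^{-k/2}G+J^{\rm odd}}{\sqrt m},\qquad E_1=\frac{G+J^{\rm even}}{\sqrt m}.$$

(a) An entry of either $J$ has mean zero and variance at most $\sum_v\sum_iw_ii^2v\le2k$.

(b) The expected number of spikes is at most $4k\rho=R/100$. By Markov's inequality, with probability at least $0.98$ there are at most $R$ spikes and $\|J^{\rm odd}\|_{\rm F}^2\le200km^2$. The remaining estimates fail with probability $o(1)$.

First, $2^{-k/2}\|G\|_{\rm F}\le2/m$, which gives the assertion on $E_0$. Second, (5) applied to $\lceil m/2\rceil$ columns of $G$ gives $\sigma_{\lceil m/2\rceil}(G)\ge\sqrt m/4$. A perturbation of rank at most $m/4$ leaves at least $m/4$ singular values above this bound. Third, given the Poisson counts, each $J$ has the form $V_1\Sigma V_2^T$. Here $V_1,V_2$ are standard Gaussian with at most $R$ columns, and $\|\Sigma\|\le k/\sqrt\rho$. By (5), $\|J\|\le9mk/\sqrt\rho$ and $\|G\|\le3\sqrt m$, which gives the bound on operator norms.

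(c) A rescaled test is again a test, so we may omit the factor $1/\sqrt m$. For large $K_0$, the assumptions on $c$ and $R$ give $c+k\le R^2/(3200^2k^7)$. This says that $\beta k^2/\rho\le1/2$.

Fix a level $v$, put $\eta=v/\rho$, and define

$$\mathcal L_1=\tfrac12\Delta+\sum_{i\text{ even}}\frac{w_i}\eta(U_{i^2\eta}-1),\qquad\mathcal L_0=\sum_{i\text{ odd}}\frac{w_i}\eta(U_{i^2\eta}-1).$$

By Lemmas 6 and 7, $\|(\mathcal L_1-\mathcal L_0)h_v\|_\infty\le4m2^{-k}/\eta$. The operators $e^{t\mathcal L_0}$ and $e^{t\mathcal L_1}$ are convolutions with probability measures, so they commute and contract the supremum norm. Therefore

$$e^{v\mathcal L_1}h_v-e^{v\mathcal L_0}h_v=\int_0^ve^{t\mathcal L_1}e^{(v-t)\mathcal L_0}(\mathcal L_1-\mathcal L_0)h_v\,dt$$

has supremum norm at most $4m\rho2^{-k}$. In probabilistic terms, for every $E$,

$$\big|\mathbb E\,h_{2v}(E+J_v^{\rm even})-\mathbb E\,h_v(E+J_v^{\rm odd})\big|\le4m\rho2^{-k}.$$

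Apply this for $v=1/2,1/4,\dots,2^{-k}$ in turn, with $E=\sum_{v'>v}J_{v'}^{\rm odd}+\sum_{v'<v}J_{v'}^{\rm even}$. The differences telescope, and

$$\big|\mathbb Eh_1(J^{\rm even})-\mathbb Eh_{2^{-k}}(J^{\rm odd})\big|\le4km\rho2^{-k}\le1/m.\qquad\square$$

One obstacle remains. A uniform point of a large torus has large norm, and would give a badly conditioned matrix. The players can remove most of this norm with a short additional message.

*Proof* (Theorem 1(i)). Take $R=m/(K_1\alpha^2\log^2m)$, which is admissible in Theorem 8 for large $n$. On the event in (b), Proposition 2(iii) gives

$$\Psi(E_0)^{1/2}\le\sqrt{R\,\psi(m)}+1,\qquad\Psi(E_1)^{1/2}\ge\theta:=\sqrt{m\,\psi(1/4)/4}.$$

We have $\psi(m)=O(\log^2m)$ and $\alpha=o(\sqrt m)$. So if $K_1$ and then $n$ are large, $\alpha\Psi(E_0)^{1/2}+1<\theta$ on this event.

Put $c_0=R^2/(K_0\log^7m)$. This has order $n^2/(\alpha^4\log^{11}n)$ and tends to infinity. Suppose that $c\le c_0/2$. We construct a $c_0$-bit test that contradicts (c).

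Let $L=c_0/(10\log m)$ and $\ell=100m^{3/2}\sqrt{K_0\log m}/L$. Use the torus of period $\Lambda=H\ell$, where $H>2L$ is an integer. Write $z(X)=\lfloor X/\ell\rfloor$ entrywise, and let

$$M(X)=X-\ell z(X)-\tfrac\ell2\mathbf 1\mathbf 1^T$$

be the offset of $X$ from the center of its cell. Both $M(X)$ and $z(X)\bmod H$ are well defined on the torus.

Let $E$ be $E_0$ or $E_1$, and put $Z=z(X+E)-z(X)$. Since $X$ is uniform, $\mathbb E|Z_{ab}|=\mathbb E|E_{ab}|/\ell$. By (a) and Markov's inequality, $\sum|Z_{ab}|\le L$ with probability at least $0.99$. At most $(2m^2+1)^L$ integer matrices satisfy this bound, and they are distinct modulo $H$.

Alice sends the value at $z(X)\bmod H$ of a shared random function with $\lceil\log_2(100(2m^2+1)^L)\rceil\le c_0/2$ output bits. Bob knows $z(X+E)\bmod H$ and tries every candidate for $Z$. With probability at least $0.98$ he identifies $Z$. He can then form

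$$M(X+E)+\ell Z=M(X)+E.$$

The entries of $M(X)$ are independent, centered and bounded by $\ell$. Hence $\|M(X)\|=O(\ell\sqrt m)=O(\alpha^4\log^{13}n)$ with probability at least $0.99$ [19, Thm. 4.4.5]. On the event in (b), $\|E\|=O(\alpha\log^3n)$. By Proposition 2(ii), both $\mathcal A(M(X))$ and $\mathcal A(M(X)+E)$ then lie in $\mathbb P_n(\kappa)$, and their distance is $\Psi(E)^{1/2}$.

The players run the sketch on these two matrices. A player whose matrix is undefined or out of range uses $I$ instead. Bob accepts if $\hat\delta<\theta$. The exceptional events have total probability at most $0.06$, so

$$\mathbb Eh(E_0)\ge\tfrac23-0.06,\qquad\mathbb Eh(E_1)\le\tfrac13+0.06.$$

This contradicts (c). $\square$

### 2.1 The exact order for large condition numbers

Part (ii) says that a sketch must also pay for the precision of the entries, and it needs a different argument. The next lemma shows that $c$ bits about a matrix of size about $r\times r$ determine only $O(c/r^2+\log r)$ binary digits of a random bilinear form in it.

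**Lemma 9.** *Let $r\ge2$ and $d=r+1$. Let $X\in\mathbb R^{d\times r}$ and $w\in\mathbb R^r$ be standard Gaussian, and let $\nu$ be uniform on the unit sphere of $\mathbb R^d$, all independent. Let $\mu=\mu(X)$ take at most $2^c$ values. Then for $0<\varepsilon<1$ and $t\in\mathbb R$,*

$$\mathrm{TV}\big((\mu,\nu,w,\nu^TXw),\ (\mu,\nu,w,\nu^TXw+t)\big)\le3\varepsilon+45\,|t|\,d^2\varepsilon^{-4}4^{c/r^2}.$$

*Proof.* Let $f_{\mu,w}$ be the density of $Xw$ given $\mu$ and $w$. Put $H=2^{c/r}(2/\varepsilon)^{d+2}$ and $S_{\mu,w}=\{f_{\mu,w}>H\}$. This set has volume at most $1/H$. We first show that

$$\Pr[Xw\in S_{\mu(X),w}]\le2\varepsilon. \tag{6}$$

For a fixed value $\mu$, let $\mathcal B_\mu$ be the set of $X$ with $\Pr_w[Xw\in S_{\mu,w}]>\varepsilon$. Draw independent copies $w_1,\dots,w_r$ of $w$. Consider the event that for every $i$, the point $Xw_i$ lies in $S_{\mu,w_i}$ and $w_i$ is at distance at least $\varepsilon/2$ from the span of its predecessors.

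A standard Gaussian vector lies within $\varepsilon/2$ of a given proper subspace with probability at most $\varepsilon/2$. So for each $X\in\mathcal B_\mu$ the event has probability at least $(\varepsilon/2)^r$.

Now fix $w_1,\dots,w_r$ satisfying the distance conditions. The map $X\mapsto(Xw_1,\dots,Xw_r)$ has Jacobian at least $(\varepsilon/2)^{rd}$, and the density of $X$ is at most $1$. So the event has probability at most $(2/\varepsilon)^{rd}H^{-r}$. Comparing the two estimates gives $\Pr[\mathcal B_\mu]\le(2/\varepsilon)^{r(d+1)}H^{-r}\le\varepsilon2^{-c}$. A union bound over $\mu$ proves (6).

We also have $\Pr[|Xw|>d/\varepsilon]\le\varepsilon$. Let $g$ be the restriction of $f_{\mu,w}$ to the points outside $S_{\mu,w}$ of norm at most $d/\varepsilon$. On average over $\mu$ and $w$, this discards mass at most $3\varepsilon$. Moreover $\|g\|_2^2\le H$ and $|\hat g|\le1$.

The image of $g$ under $y\mapsto\nu^Ty$ has a density $\phi_\nu$ supported in $[-d/\varepsilon,d/\varepsilon]$, with $\hat\phi_\nu(\tau)=\hat g(\tau\nu)$. Put $\Omega=\pi\sqrt d\,H^{1/d}$. Polar coordinates, Plancherel's theorem and the bound $|S^{d-1}|\ge d(2/\sqrt d)^d$ give

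$$\mathbb E_\nu\int_{\mathbb R}|\tau|^{d-1}|\hat\phi_\nu(\tau)|^2d\tau=\frac{2(2\pi)^d}{|S^{d-1}|}\|g\|_2^2\le\Omega^d.$$

Splitting the frequencies at $|\tau|=\Omega$ and using $d\ge3$, we obtain

$$\mathbb E_\nu\|\phi_\nu'\|_2^2\le\tfrac1{2\pi}\big(\tfrac23\Omega^3+\Omega^3\big)\le\Omega^3.$$

Finally, $\|\phi_\nu-\phi_\nu(\cdot-t)\|_1\le|t|\,\|\phi_\nu'\|_1\le|t|\sqrt{2d/\varepsilon}\,\|\phi'_\nu\|_2$. The distance in the lemma is therefore at most $3\varepsilon+|t|(d\,\Omega^3/\varepsilon)^{1/2}$. Since $\Omega\le4\pi\sqrt d\,\varepsilon^{-2}2^{c/r^2}$, the result follows. $\square$

*Proof* (Theorem 1(ii)). Put $r=\lfloor m/(1000\alpha^2)\rfloor\ge2$, $q=m-r$, $\lambda=\kappa^{1/8}$ and $t=\lambda^{-1/2}$. Draw the following independently:

- standard Gaussian matrices $X,\bar X\in\mathbb R^{m\times r}$;
- vectors $w_i\sim N(0,I_r)$, $x_i\sim N(0,m^6I_m)$ and $g_i\sim N(0,m^6I_r)$, for $1\le i\le q$;
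- a Haar orthogonal matrix $O=[V,\nu_1,\dots,\nu_q]$, where $V$ has $r$ columns.

Set $M=[X,x_1,\dots,x_q]$. For $0\le j\le q$ set $M_j=[\bar X,y_1,\dots,y_q]$, where

$$y_i=x_i+(\bar X-X)w_i+Vg_i+t\,\mathbf 1_{\{i\le j\}}\,\nu_i.$$

Alice receives $\mathcal A(\lambda M)$ and Bob receives $\mathcal A(\lambda M_j)$. As before, an input that is out of range is replaced by $I$.

*The sketch distinguishes $j=0$ from $j=q$.* With probability $1-o(1)$, the matrices $M,M_0,M_q$ have Frobenius norm at most $m^5$. Since $\lambda\ge2m^5$, the inputs then lie in $\mathbb P_n(\kappa)$. The matrix $M_0-M$ has rank at most $2r$, and $M_q-M_0$ has $q$ singular values equal to $t$. So $M_q-M$ has at least $m-3r\ge m/4$ singular values that are at least $t$. As $\lambda$ is large, it follows that

$$\Psi(\lambda(M_0-M))\le2r\,\psi(\lambda^2)\le40r\,\psi(\sqrt\lambda),\qquad\Psi(\lambda(M_q-M))\ge\tfrac m4\psi(\sqrt\lambda).$$

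By the choice of $r$, an estimate satisfying (1) separates these two cases. Hence there is a seed for which Alice's message $\mu=\mu(M)$ satisfies

$$\mathrm{TV}\big((\mu,M_0),(\mu,M_q)\big)\ge1/4. \tag{7}$$

*Consecutive values of $j$ are close.* Fix this seed and an index $1\le j\le q$. We twice use the fact that shifting $N(0,m^6I)$ by a vector $a$ changes it by at most $|a|/m^3$ in TV.

For $i\ne j$ put $z_i=x_i-Xw_i$. Replace these by independent $N(0,m^6I_m)$ vectors, and redefine $x_i=z_i+Xw_i$. This changes the joint law of all the variables by at most $m^{-3/2}$ in TV. Condition on $\bar X$, on $x_j$ and on $(z_i,w_i,g_i)_{i\ne j}$. Now $\mu$ is a function of $X$ alone, and $X,w_j,g_j,O$ are still independent. The matrix $M_{j-1}$ is a function of

$$(O,\ w_j,\ Xw_j-Vg_j),$$

and $M_j$ is the same function with the last vector shifted by $-t\nu_j$.

Let $\mathcal F$ be the span of $\nu_j$ and the columns of $V$. Condition also on $\mathcal F$ and on the projection of the columns of $X$ to $\mathcal F^\perp$. The projection of $X$ to $\mathcal F$ is then an $(r+1)\times r$ standard Gaussian matrix, and $\nu_j$ is an independent uniform unit vector in $\mathcal F$. Given $\nu_j$, the rest of $O$ is independent of $(X,w_j,g_j)$.

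The vector $Xw_j-Vg_j$ has three orthogonal components. The component in $\mathcal F^\perp$ is determined by $w_j$. The component $V^TXw_j-g_j$ may be replaced by $-g_j$, at an average cost in TV of at most $r/m^3\le m^{-3/2}$. The remaining component is $\nu_j^TXw_j$, to which Lemma 9 applies.

Take $\varepsilon=m^{-2}$, and count both replacements for both laws. We get

$$\mathrm{TV}\big((\mu,M_{j-1}),(\mu,M_j)\big)\le4m^{-3/2}+3m^{-2}+45\,t\,m^{10}4^{c/r^2}.$$

Summing over $j$ and using (7) gives $4^{c/r^2}\ge\kappa^{1/16}/(360m^{11})\ge\kappa^{1/32}$. Thus $c\ge\frac1{64}r^2\log_2\kappa$, as required. $\square$

## 3 Upper bounds for $\delta_{\ell d}$ and $\delta_R$

We now show that Theorem 1(ii) is optimal for fixed $\alpha$, and that compression becomes possible as $\alpha$ grows.

**Theorem 10.** *For $n\ge2$, $\kappa\ge1$ and $1\le\alpha\le\sqrt n$, the metric $\delta$ has a sketch with factor $\alpha$ on $\mathbb P_n(\kappa)$ that uses $O(n^2\alpha^{-2}\log(n\kappa))$ bits.*

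*Proof.* Let $N=A^{-1/2}B^{1/2}-A^{1/2}B^{-1/2}$, so that $\delta^2=\Psi(N)/2$. If $\alpha^2\le40$, Alice sends $A^{1/2}$ and $A^{-1/2}$, and Bob computes $\delta$.

Otherwise let $r=\lceil40n/\alpha^2\rceil\le n$. Let $G$ be a shared $100r\times n$ standard Gaussian matrix divided by $10\sqrt r$, so that $\mathbb EG^TG=I$. Alice sends $GA^{1/2}$ and $GA^{-1/2}$, from which Bob computes $GN$.

The trace of a concave function of a symmetric matrix is concave. So Proposition 2(iv) and Jensen's inequality give $\mathbb E\Psi(GN)\le\Psi(N)$, and $\Psi(GN)\le10\Psi(N)$ with probability at least $0.9$.

By (5), with probability at least $0.99$ the restriction of $G$ to the span of the top $r$ left singular vectors of $N$ has least singular value at least $1/2$. Then $\sigma_i(GN)\ge\sigma_i(N)/2$ for $i\le r$. Concavity gives $\psi(\sigma/2)\ge\psi(\sigma)/4$, so $\Psi(GN)\ge\frac r{4n}\Psi(N)$. On these two events, $(2n\Psi(GN)/r)^{1/2}$ lies between $\delta$ and $\alpha\delta$.

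It remains to round the message. With probability at least $0.99$ we have $\|G\|\le10\sqrt n$. In both cases, Proposition 2(iii) then shows that $O(\log(n\kappa))$ bits per entry change Bob's estimate by at most $1/2$. He adds $1/2$ to it, and (1) holds. $\square$

Table 1 collects the bounds. When $\kappa$ is a large fixed power of $n$, a sketch can save a power of $n$ in size exactly when its approximation factor grows like a power of $n$.

| Distance | Inputs | Lower bound | Upper bound |
|---|---|---|---|
| $\delta_{\ell d},\ \delta_R$ | $\kappa=(\alpha\log n)^K$ | $n^2\alpha^{-4}/\log^{11}n$ (Thm. 1) | $n^2\alpha^{-2}\log n$ (Thm. 10) |
| $\delta_{\ell d},\ \delta_R$ | $\kappa\ge n^K$ | $n^2\alpha^{-4}\log\kappa$ (Thm. 1) | $n^2\alpha^{-2}\log\kappa$ (Thm. 10) |
| nuclear norm | integer entries in $[0,n^6]$ | $n^2\alpha^{-4}/\log^9n$ (Thm. 11) | $n^2\alpha^{-4}\operatorname{polylog}n$ [11] |

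Table 1: Sketch sizes in bits, up to absolute constants, for large $n$ and for $\alpha$ in the ranges stated in the theorems.

## 4 Application: the nuclear norm

Theorem 8 makes no reference to positive definite matrices. It also determines, up to logarithmic factors, the cost of sketching the nuclear norm, a problem studied in [8–11].

**Theorem 11.** *Let $m\ge K$ and $1\le\alpha\le\sqrt m/\log^3m$. Every sketch with factor $\alpha$ for $\|M-M'\|_*$, on $m\times m$ matrices with integer entries in $[0,m^6]$, uses at least $m^2/(K\alpha^4\log^9m)$ bits.*

*Proof.* Apply Theorem 8 with $R=m/(K_1\alpha^2\log m)$, which is admissible for large $m$. On the event in (b),

$$\|E_0\|_*\le K_0\sqrt{Rm\log m}+1=\frac{K_0m}{\alpha\sqrt{K_1}}+1,\qquad\|E_1\|_*\ge\frac m{16}.$$

Use the torus of period $m^4$, and represent its points by matrices with entries in $[0,m^4)$. By (a), with probability $1-o(1)$ no entry of $X+E$ wraps around.

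The players multiply their matrices by $m^2$, round the entries down, and run the sketch. The difference of their inputs is $m^2E$ plus a matrix of nuclear norm at most $m^{3/2}$. If $K_1$ and then $m$ are large, the event in (b) gives $\alpha(\|E_0\|_*+1)+1<m/16-1$. Let Bob accept when his estimate is below $m^2(m/16-1)$.

The resulting test satisfies $\mathbb Eh(E_0)-\mathbb Eh(E_1)\ge1/4$. By (c), it uses more than $R^2/(K_0\log^7m)$ bits. $\square$

**Corollary 12.** *In the same range of $m$ and $\alpha$, consider a randomized algorithm that reads a stream of additive integer updates, each of magnitude at most $m^6$, to the entries of an $m\times m$ matrix. If it makes one pass and approximates the nuclear norm within a factor $\alpha$ with probability at least $2/3$, then it uses $\Omega(m^2/(\alpha^4\log^9m))$ bits of memory.*

*Proof.* Alice runs the algorithm on the entries of $M$ and sends its memory state. Bob continues with the entries of $-M'$. $\square$

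## 5 Conclusions and future work

The log-det metric is cheaper to evaluate than the Riemannian metric, but the same lower bounds apply to compressing either one. At any fixed approximation factor, a sketch must hold nearly as many bits as the matrix itself, even for polylogarithmic condition numbers.

Our bounds are asymptotic, and they concern worst-case inputs and a single message. They do not exclude methods that adapt to a given data set, such as the tree search of [2], or data-dependent hashing [4]. Three questions remain open here.

1. For $\delta_{\ell d}$ and $\delta_R$, where between $\alpha^{-4}$ and $\alpha^{-2}$ does the true dependence on $\alpha$ lie?
2. What is the optimal sketch size when $\kappa$ is a constant?
3. How much can be saved if the players exchange several messages?
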